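# The Exact Precision Limit for Learning Convex Ensembles from $k$ Attributes per Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that reads only $k$ attributes of each training example can be unable to match the best linear predictor, however many examples it receives. Bullins, Hazan and Koren proved that this precision limit is positive for the absolute and hinge losses, and asked how it behaves for general losses. We answer this question for every convex Lipschitz loss. For convex ensembles and $\ell_1$-bounded predictors, we determine the dimension-free limit exactly. It is the error of the best polynomial comparison between an ensemble and a competing expert. For Euclidean predictors, we characterize the dimension-free limit up to a logarithmic factor and a rescaling of the loss, and identify the learnable losses in every dimension. The formula gives sharp asymptotics for smooth losses with positive curvature. For the absolute and hinge losses with $k\ge4$, the limit is strictly below the guarantee obtained by replacing the loss derivative with a polynomial.

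## I. Introduction

Training examples are often plentiful while their individual attributes are expensive. This happens in several settings:

- *Medical prediction:* a patient consents to only a few of the available tests.
- *Ensemble learning:* the attributes are the outputs of $d$ experts, of which only a few can be run on each training input.
- *Surveys:* a respondent answers a small part of a long questionnaire.

Ben-David and Dichterman [1] formalized learning under such a budget. Cesa-Bianchi, Shalev-Shwartz and Shamir [2], and Hazan and Koren [3], showed that two attributes per example suffice for least squares regression. One explanation is the ambiguity decomposition of Krogh and Vedelsby [4]. For convex weights $w_i$,

$$\Big(\sum_i w_ix_i-y\Big)^2=\sum_i w_i(x_i-y)^2-\frac12\sum_{i,j}w_iw_j(x_i-x_j)^2 .$$

No term on the right involves more than two experts.

Other losses behave differently. Power series estimators apply when the budget only has to hold in expectation [3], [5]. Under a hard budget, Bullins, Hazan and Koren [6] proved that the absolute and hinge losses leave a positive excess risk even with unlimited data. Their upper and lower bounds do not match. They asked for this gap to be closed, and for an understanding of general losses such as the logistic loss.

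This paper gives a formula for the precision limit. Treat the predictions of an ensemble on one example as a probability measure $\mu$ with mean $\bar\mu$, and let $b$ be the prediction of a competitor. Consider inequalities of the form

$$\ell(\bar\mu,y)\le \ell(b,y)+q_y(\mu,b)+\varepsilon , \tag{1}$$

where $q_y$ is a polynomial of degree at most $k$ that averages to zero when $b$ is drawn from $\mu$. We show that the infimum of the valid $\varepsilon$ is exactly the precision limit for convex ensembles as $d\to\infty$.

Our lower bounds use moment matching, as in functional estimation [7] and bounded indistinguishability [8]. The dual condition below resembles low-degree multicalibration [9], but it involves all moments of the ensemble up to order $k$. The algorithm combines exponential weights [10] with product estimators of the kind used in [3], [5].

Section II proves the exact formula. Section III treats the Euclidean ball. Section IV evaluates the formula for common losses, and Section V concludes.

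## II. Precision Limit Theorem

Let $I=[-1,1]$ and let $\mathcal Y$ be a compact metric space. The loss $\ell:I\times\mathcal Y\to\mathbb R$ is continuous, and each $\ell_y=\ell(\cdot,y)$ is convex and $L$-Lipschitz. A norm bound other than one can be absorbed into the loss. The risk under a distribution $D$ is $R_D(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$.

A randomized learner receives $T$ independent examples. It sees every label, adaptively reads at most $k\ge1$ attributes of each example, and outputs $\hat w\in W$. Define

$$\mathcal E(k,d,T)=\inf_{\text{learners}}\ \sup_D\Big[\mathbb E R_D(\hat w)-\min_{w\in W}R_D(w)\Big].$$

The *precision limit* is $\mathcal E(k,d)=\inf_T\mathcal E(k,d,T)$.

In this section $x\in I^d$, and $W$ is the probability simplex or the unit $\ell_1$ ball. Let $\Theta$ be the set of possible values of $\sum_iw_i$. Thus $\Theta=\{1\}$ for the simplex and $\Theta=I$ for the ball.

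For a probability measure $\mu$ on $I$, write $m_r(\mu)=\int u^r\,d\mu(u)$ and $\bar\mu=m_1(\mu)$. Let $\mathcal Q_k$ be the linear span of the functions

$$\big(m_r(\mu)-b^r\big)\prod_{i=1}^s m_{r_i}(\mu),\qquad s\ge0,\quad r,r_i\ge1,\quad r+\sum_i r_i\le k. \tag{2}$$

For a convex function $f$ on $I$, define the *ensemble gap*

$$\Gamma_k(f,\theta)=\inf_{q\in\mathcal Q_k}\ \max_{\mu,\ b\in I}\big[f(\theta\bar\mu)-f(b)-q(\mu,b)\big],\qquad \Gamma_k(f)=\Gamma_k(f,1).$$

Only the first $k$ moments of $\mu$ matter, so measures with $k+1$ atoms suffice. The gap is therefore the value of a finite-dimensional convex program that does not involve $d$. It is continuous in $\theta$, and in $f$ under the uniform norm.

We call a law of $(\mu,b)$ *calibrated* if $\mathbb E q(\mu,b)=0$ for every $q\in\mathcal Q_k$. The first lemma relates such laws to the gap.

**Lemma 1 (Duality).** *Let $K$ be a compact metric space, let $F\in C(K)$, and let $V$ be a finite-dimensional subspace of $C(K)$ annihilated by some probability measure. Then*

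$$\inf_{q\in V}\max_K(F-q)=\max\{\mathbb E_PF:\ \mathbb E_Pq=0\text{ for all }q\in V\}.$$

*Proof.* Write the inner maximum as a maximum over probability measures $P$, which form a weakly compact convex set. Sion's minimax theorem [11] exchanges the infimum and the maximum. The infimum of $\mathbb E_P(F-q)$ over $q$ is $\mathbb E_PF$ if $P$ annihilates $V$, and is $-\infty$ otherwise. ∎

The next lemma is the source of all our lower bounds.

**Lemma 2 (Indistinguishability).**

*(a) Suppose $D_1,\dots,D_N$ agree on the joint law of the label and any $k$ attributes. Then*

$$\mathcal E(k,d)\ge\min_{w\in W}\frac1N\sum_iR_{D_i}(w)-\frac1N\sum_i\min_{w\in W}R_{D_i}(w).$$

*(b) Given a random pair $(U,y)$ with $U\in I^N$, generate $N$ blocks of $n$ conditionally independent signs, where the signs in block $j$ have mean $U_j$. The joint law of $y$ and any $k$ signs depends only on the law of $y$ and the conditional moments of $U$ of degree at most $k$.*

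*Proof.* (a) Given the transcript so far, the next attribute read from an example follows its conditional law given that example's label and previously read attributes. This law is the same under every $D_i$. By induction, so is the law of $\hat w$. Averaging the excess risk over $i$ gives the bound.

(b) Given $y$, the probability that signs from blocks $j_1,\dots,j_k$ equal $s_1,\dots,s_k$ is $\mathbb E[\prod_l(1+s_lU_{j_l})/2\mid y]$. ∎

We now turn an inequality of the form (1) into an algorithm.

**Lemma 3 (Learning from a Polynomial Comparison).** *Let $W$ be any convex set with $\theta W\subseteq W$, where $\theta\in I$. Suppose that $\|x\|_\infty\le1$, $|\langle w,x\rangle|\le1$ and $\|w\|_1\le S$ for all admissible $x$ and $w$, where $S\ge1$. For each $\eta>0$ there is $C=C(\ell,k,\theta,\eta)$ with the following property. For every finite $\mathcal N\subseteq W$ with $|\mathcal N|\ge2$ and every $T\ge d^k\ln|\mathcal N|$, some learner satisfies*

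$$\mathbb E R_D(\hat w)\le\min_{u\in\mathcal N}R_D(u)+\max_y\Gamma_k(\ell_y,\theta)+\eta+2CS^k\sqrt{\frac{d^k\ln|\mathcal N|}{T}}$$

*for all $D$.*

*Proof.* Put $\varepsilon=\max_y\Gamma_k(\ell_y,\theta)+\eta$. By uniform continuity, there is a measurable choice $y\mapsto q_y\in\mathcal Q_k$, taking finitely many values, such that

$$\ell(\theta\bar\mu,y)-\ell(b,y)\le q_y(\mu,b)+\varepsilon\qquad\text{for all }\mu,b,y. \tag{3}$$

Expand each $q_y$ in the functions (2), and let $C\ge1$ bound the sum of the absolute coefficients.

The learner maintains a distribution $\pi_t$ on $\mathcal N$, starting from the uniform distribution. Let $w_t$ be its mean, and let $\mu_t$ be the law of $\langle u,x_t\rangle$ for $u\sim\pi_t$. Write

$$q_{y_t}(\mu_t,b)=\sum_jc_jM_j\big(m_{r(j)}(\mu_t)-b^{r(j)}\big),$$

where $M_j$ is the product of moments appearing in (2). Define $z_t(u)=\sum_jc_jM_j\langle u,x_t\rangle^{r(j)}$. Then

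$$\langle\pi_t,z_t\rangle-z_t(u)=q_{y_t}(\mu_t,\langle u,x_t\rangle). \tag{4}$$

We estimate $z_t$ in three steps.

1. Draw $j$ with probability $|c_j|/\|c\|_1$. If $c=0$, use the estimate zero.
2. For each factor $m_{r'}(\mu_t)$ of $M_j$, draw a fresh $v\sim\pi_t$ and multiply $r'$ independent estimates of $\langle v,x_t\rangle$. Each estimate is $\|v\|_1\operatorname{sgn}(v_i)x_{t,i}$, with $i$ drawn proportionally to $|v_i|$, or zero if $v=0$. Let $\hat M$ be the product over all factors.
3. Draw $r(j)$ independent uniform indices $i_l$, and for every $u\in\mathcal N$ set
$$\hat z_t(u)=\|c\|_1\operatorname{sgn}(c_j)\,\hat M\prod_{l=1}^{r(j)}\big(d\,u_{i_l}x_{t,i_l}\big).$$

By (2), this reads at most $k$ attributes. The estimate is unbiased, and

$$|\hat z_t(u)|\le CS^kd^k,\qquad \mathbb E\big[\hat z_t(u)^2\mid\pi_t,x_t,y_t\big]\le C^2S^{2k}d^k .$$

Update $\pi_{t+1}(u)\propto\pi_t(u)e^{-\lambda\hat z_t(u)}$ with $\lambda=(CS^k)^{-1}\sqrt{\ln|\mathcal N|/(Td^k)}$. Since $\lambda|\hat z_t|\le1$, the exponential weights inequality [10] gives

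$$\sum_t\big(\langle\pi_t,\hat z_t\rangle-\hat z_t(u)\big)\le\frac{\ln|\mathcal N|}{\lambda}+\lambda\sum_t\langle\pi_t,\hat z_t^2\rangle .$$

The right side has expectation at most $2CS^k\sqrt{Td^k\ln|\mathcal N|}$. Combine this with (3) and (4). Since $w_t$ is independent of $(x_t,y_t)$, convexity gives the claim for $\hat w=\theta T^{-1}\sum_tw_t$. ∎

**Theorem 1 (Precision Limit Theorem).** *Let $W$ be the simplex or the $\ell_1$ ball, and put*

$$\Gamma_k^*=\min_{\theta\in\Theta}\ \max_{y\in\mathcal Y}\ \Gamma_k(\ell_y,\theta).$$

*For all $k$ and $d$,*

$$\Gamma_k^*-6Ld^{-1/3}\le\mathcal E(k,d)\le\Gamma_k^* .$$

*In particular, $\lim_{d\to\infty}\mathcal E(k,d)=\Gamma_k^*$. For fixed $\ell$, $k$ and $\eta>0$, excess risk $\Gamma_k^*+\eta$ is attained with $O(d^k\ln 2d)$ examples and time polynomial in $d$.*

*Proof.* For the upper bound, let $\mathcal N$ consist of the averages of $n$ vertices of $W$, so that $|\mathcal N|\le(2d)^n$. We use Maurey's sampling argument [12]. Given $w\in W$, average $n$ independent vertices with mean $w$ to obtain $u\in\mathcal N$. Then $\mathbb E|\langle u-w,x\rangle|\le n^{-1/2}$ for every $x$, and hence

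$$\min_{\mathcal N}R_D\le\min_WR_D+L/\sqrt n .$$

Lemma 3 with an optimal $\theta$ gives the upper bound and the sample and time guarantees.

For the lower bound, Lemma 1 gives

$$\Gamma_k^*=\min_{\theta\in\Theta}\ \max_{y}\ \max_{P\text{ calibrated}}\mathbb E_P[\ell(\theta\bar\mu,y)-\ell(b,y)].$$

The expectation is convex and continuous in $\theta$, so the minimax theorem applies to finite mixtures of pairs $(y,P)$. For each $\eta>0$ it yields a random triple $(\mu,b,y)$, calibrated conditionally on $y$, with

$$\mathbb E[\ell(\theta\bar\mu,y)-\ell(b,y)]\ge\Gamma_k^*-\eta\qquad\text{for every }\theta\in\Theta. \tag{5}$$

For $i=1,\dots,N$, define $D_i$ as follows. Draw $(\mu,b,y)$, set $U_i=b$, and draw the other $U_j$ independently from $\mu$. Generate $Nn$ attributes as in Lemma 2(b). Whenever $\sum_jr_j\le k$, calibration gives

$$\mathbb E\Big[\prod_jU_j^{r_j}\,\Big|\,y\Big]=\mathbb E\Big[b^{r_i}\prod_{j\ne i}m_{r_j}(\mu)\,\Big|\,y\Big]=\mathbb E\Big[\prod_jm_{r_j}(\mu)\,\Big|\,y\Big].$$

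The last expression does not depend on $i$, so Lemma 2(a) applies.

Fix $w\in W$. Let $\theta$ be the sum of its coordinates and $w^{(i)}$ the sum over block $i$. Under $D_i$,

$$\mathbb E[\langle w,x\rangle\mid\mu,b,y]=\theta\bar\mu+w^{(i)}(b-\bar\mu).$$

Jensen's inequality and $\sum_i|w^{(i)}|\le1$ imply

$$\frac1N\sum_iR_{D_i}(w)\ge\mathbb E\,\ell(\theta\bar\mu,y)-\frac{2L}N .$$

On the other hand, uniform weights on block $i$ have risk at most $\mathbb E\,\ell(b,y)+L/\sqrt n$ under $D_i$. By (5),

$$\mathcal E(k,Nn)\ge\Gamma_k^*-\eta-\frac{2L}N-\frac L{\sqrt n}.$$

Take $N=\lfloor d^{1/3}\rfloor$ and $n=N^2$. Fill the remaining coordinates with copies of an existing attribute, which changes neither the available information nor the available predictors. Finally, let $\eta\to0$. ∎

The ensemble gap can be estimated through three simpler quantities. Write

$$J_f(u,v)=\frac{f(u)+f(v)}2-f\Big(\frac{u+v}2\Big)$$

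for the diversity of two experts. We define

$$\begin{aligned}
\text{Pairwise gap:}\quad& A_k(f)=\inf_r\max_{u,v\in I}\Big[\Big|\frac{f(u)-f(v)}2-r(u,v)\Big|-J_f(u,v)\Big],\\
\text{Gradient gap:}\quad& G_k(f)=\inf_{\deg p<k}\ \max_{a,b\in I}\big[f(a)-f(b)-p(a)(a-b)\big],\\
\text{Uniform error:}\quad& e_k(f)=\inf_{\deg F\le k}\|f-F\|_\infty ,
\end{aligned}$$

where $r$ ranges over antisymmetric polynomials of total degree at most $k$. The pairwise gap charges only for approximation error in excess of the diversity. The gradient gap is the error term in the regret analysis of gradient descent when $p$ replaces $f'$.

By antisymmetry, the bracket defining $A_k$ can be replaced by

$$f\big((u+v)/2\big)-f(v)-r(u,v). \tag{6}$$

**Corollary 1 (Pairwise and Gradient Bounds).** *For every convex $L$-Lipschitz $f$,*

$$A_k(f)\le\Gamma_k(f)\le\min\{G_k(f),\,2e_k(f)\},\qquad \Gamma_k(f)\le A_k(f)\Big(3+\log_2\frac L{A_k(f)}\Big).$$

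*The last expression is read as zero when $A_k(f)=0$.*

*Proof.* For $q\in\mathcal Q_k$, the function $q((\delta_u+\delta_v)/2,v)$ is an antisymmetric polynomial of degree at most $k$. By (6), $A_k\le\Gamma_k$. The choice $q=p(\bar\mu)(\bar\mu-b)$ gives $\Gamma_k\le G_k$. The choice $q=\int F\,d\mu-F(b)$ and Jensen's inequality give $\Gamma_k\le2e_k$.

For the last bound, take a calibrated law attaining $\Gamma_k(f)$. Given $(\mu,b)$, draw $u,u'$ independently from $\mu$. For $0\le\lambda\le1$, write $z_\lambda=\bar\mu+\lambda(z-\bar\mu)$. Expanding in powers of $b$ and using calibration shows that

$$\mathbb E\,r(u_\lambda,b_\lambda)=\mathbb E\,r(u_\lambda,u'_\lambda)=0$$

for every admissible $r$. The conditional mean of $(u_\lambda+b_\lambda)/2$ is $b_{\lambda/2}$. Thus (6) and Jensen's inequality give

$$\mathbb E[f(b_{\lambda/2})-f(b_\lambda)]\le A_k .$$

Summing over $\lambda=1,\frac12,\dots,2^{1-m}$ yields $\Gamma_k\le mA_k+2^{1-m}L$. Since $A_k\le L$, we may take $m=\lceil\log_2(2L/A_k)\rceil$. If $A_k=0$, let $m\to\infty$. ∎

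## III. Precision Limits in the Euclidean Ball

We now assume $\|x\|_2\le1$ and $\|w\|_2\le1$, and write $\mathcal E_2(k,d)$ for the precision limit. Padding with zeros shows that it is nondecreasing in $d$.

If every $\ell_y$ is minimized at zero, then $w=0$ is optimal and $\mathcal E_2=0$. We call all other losses *nondegenerate*. For them, the next lemma prevents the learner from gaining by rescaling its prediction.

**Lemma 4 (Fixing the Scale).** *For a nondegenerate loss there is $c_\ell>0$ with the following property. For every label $y$ and every random variable $a$ supported in a compact subset of $(-1,1)$, there are $z_*\in[-\frac12,\frac12]$, a label $y_*$ and a weight $\omega\in[c_\ell,1]$ such that*

$$t\mapsto\omega\,\mathbb E\,\ell(ta,y)+(1-\omega)\,\ell(tz_*,y_*)$$

*is minimized at $t=1$.*

*Proof.* Choose $y_*$ such that $\ell_{y_*}$ is not minimized at zero. Its subgradients have one strict sign near zero. For a small fixed $z_0>0$, the two functions $t\mapsto\ell(\pm tz_0,y_*)$ therefore have subgradients of opposite signs at $t=1$, each of magnitude at least some $\kappa>0$.

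The function $t\mapsto\mathbb E\,\ell(ta,y)$ has a subgradient of magnitude at most $L$ at $t=1$. One choice of $z_*=\pm z_0$ cancels it with $\omega\ge\kappa/(\kappa+L)$. ∎

**Theorem 2 (Euclidean Precision Limit).** *Let $\ell$ be nondegenerate, and put $\tilde\ell_y(a)=\ell_y(a/\sqrt2)$. For $d\ge2$,*

$$c_\ell\max_yA_k(\tilde\ell_y)-\frac L{\sqrt{\lfloor d/2\rfloor}}\le\mathcal E_2(k,d)\le\max_y\Gamma_k(\ell_y).$$

*Proof.* The upper bound follows from Lemma 3 with $\theta=1$, $S=\sqrt d$ and arbitrarily fine nets of the ball.

Fix $y$. Lemma 1 and (6) give a law of $(u,v)$ that has the same moments as $(v,u)$ up to degree $k$, and satisfies

$$\mathbb E\big[\tilde\ell_y((u+v)/2)-\tilde\ell_y(v)\big]=A_k(\tilde\ell_y).$$

Apply Lemma 4 to $a=(u+v)/(2\sqrt2)$. With probability $1-\omega$, replace $(u,v,y)$ by $(\sqrt2z_*,\sqrt2z_*,y_*)$. Expectations below refer to this mixture.

Let $n=\lfloor d/2\rfloor$. Define $D_1$ and $D_2$ by Lemma 2(b) with $U=(u,v)$ and $U=(v,u)$ respectively, dividing every attribute by $\sqrt{2n}$. For any $w$, put $t=\sum_{i\le 2n}w_i/\sqrt n$. Jensen's inequality and Lemma 4 give

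$$\frac{R_{D_1}(w)+R_{D_2}(w)}2\ge\mathbb E\,\ell(ta,y)\ge\mathbb E\,\ell(a,y).$$

Weights $1/\sqrt n$ on the block generated from $v$ have risk at most $\mathbb E\,\ell(v/\sqrt2,y)+L/\sqrt n$. Lemma 2(a) completes the proof. ∎

By Corollary 1, the two dimension-free bounds differ only by the rescaling, the constant $c_\ell$ and a logarithmic factor. We next consider the opposite regime, in which just one attribute is unseen.

**Lemma 5 (One Unseen Attribute).** *Let $\ell$ be nondegenerate and let $f=\ell_y$. Let $z\in\mathbb R^k$ have exchangeable coordinates and satisfy $\|z\|_2\le1-\delta$, where $\delta>0$. Let $\sigma$ be a random sign with conditional mean zero given any $k-1$ coordinates of $z$. Put $a=\sum_iz_i/\sqrt k$. If $|h|\le\delta$ and $\Delta=\mathbb E[f(a)-f(a-\sigma h)]\ge0$, then*

$$\mathcal E_2(k,k+1)\ge c_\ell\Delta-Lh^2/\delta^2 .$$

*Proof.* Apply Lemma 4 to $a$. Under $D_\pm$, the attributes are $(z,\pm\sigma\delta)$ and the label is $y$ with probability $\omega$. Otherwise the attributes are $(z_*\mathbf 1/\sqrt k,0)$ and the label is $y_*$. The assumption on $\sigma$ makes Lemma 2(a) applicable.

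The average of the two risks is convex. It is invariant under permuting the first $k$ weights and negating the last. It therefore has a minimizer of the form $(t\mathbf 1/\sqrt k,0)$, and Lemma 4 allows $t=1$.

Under $D_\pm$, compare this with $(\sqrt{1-\tau^2}\,\mathbf 1/\sqrt k,\mp\tau)$, where $\tau=h/\delta$. The last coordinate lowers the risk by $\omega\Delta$. Shrinking the other coordinates raises it by at most $L\tau^2$. ∎

**Theorem 3 (Every Dimension).** *Let $\ell$ be nondegenerate and let $d>k$.*

*(a) $\mathcal E_2(k,d)=0$ if and only if every $\ell_y$ is a polynomial of degree at most $k$.*

*(b) If some $\ell_y$ is not differentiable at a point of $(-1,1)$, then $\mathcal E_2(k,d)=\Theta(1/k)$, with constants that depend only on $\ell$.*

*Proof.* Both upper bounds follow from Theorem 2 and $\Gamma_k\le2e_k$. For (b), Jackson's theorem [13] gives $e_k=O(L/k)$. For the lower bounds we may take $d=k+1$.

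(a) Suppose $f=\ell_y$ is not a polynomial of degree at most $k$. There are $s$ and $h_0>0$, with $|s|+kh_0<1$, for which the $k$-th difference of $f'$ at $s$ with step $h_0$ exists and is nonzero. Otherwise, dividing by $h_0^k$ and letting $h_0\to0$ would show that $f^{(k+1)}$ vanishes as a distribution.

Draw $\xi$ uniformly from $\{0,1\}^k$. Set $z_i=s/\sqrt k+\sqrt k\,h_0\xi_i$ and $\sigma=(-1)^{\sum_i\xi_i}$. Then $\mathbb E[\sigma f'(a)]\ne0$ and

$$\Delta=h\,\mathbb E[\sigma f'(a)]+o(h).$$

Lemma 5 gives a positive bound for a small $h$ of the appropriate sign.

(b) Suppose the slope of $f=\ell_y$ jumps by $j>0$ at $a_0$. By (a), it suffices to consider large $k$.

Let $\varphi$ be the density proportional to $(\sin(t/6)/t)^6$. It has a finite fourth moment, and its Fourier transform is supported in $[-1,1]$. Hence, for $\lambda\in[2,3]$, a variable $Z\sim\varphi$ is uniform modulo $2\pi/\lambda$. We can therefore couple $Z,Z'\sim\varphi$ so that $e^{i\lambda Z'}=-e^{i\lambda Z}$. As complex measures,

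$$e^{i\lambda t}\varphi(t)\,dt=\mathbb E\Big[e^{i\lambda Z}\,\frac{\delta_Z-\delta_{Z'}}2\Big]. \tag{7}$$

Draw $\lambda$ from a fixed smooth density supported in $[2,3]$, and put $g(s)=\mathbb E\sin(\lambda s)$. This is an odd Schwartz function with

$$\int\operatorname{sgn}(s)g(s)\,ds=2\,\mathbb E\lambda^{-1}>0 .$$

Given $\lambda$, take $k$ independent coupled pairs. Let $H$ be the event $\sum_i(Z_i^2+Z_i'^2)\le C_0k$, where $C_0=4\mathbb EZ^2$. Chebyshev's inequality gives $\Pr(H^c)=O(1/k)$. Define a signed measure on $\mathbb R^k$ by

$$\nu=\mathbb E\Big[\mathbf 1_H\sin\Big(\lambda\sum_iZ_i\Big)\bigotimes_{i=1}^k\frac{\delta_{Z_i}-\delta_{Z_i'}}2\Big].$$

This measure is permutation invariant and supported in the ball of radius $\sqrt{C_0k}$. All its marginals on $k-1$ coordinates vanish. By (7), it is within $O(1/k)$ in total variation of the measure with density $g(\sum_it_i)\prod_i\varphi(t_i)$.

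Draw $V$ from $|\nu|/\|\nu\|$, let $\sigma$ be the sign of $\nu$ at $V$, and put $S=\sum_iV_i$. By the local limit theorem for bounded densities [14], $\sqrt k\,\varphi^{*k}$ is uniformly bounded and converges pointwise to a positive constant. Hence $\|\nu\|=\Theta(k^{-1/2})$. Moreover, $(S,\sigma)$ converges in total variation to the law in which $S$ has density $|g|/\|g\|_1$ and $\sigma=\operatorname{sgn}g(S)$.

Set $\delta=(1-|a_0|)/2$, $c=\delta/\sqrt{C_0}$ and $z_i=(a_0+cV_i)/\sqrt k$. Then $\|z\|_2\le1-\delta$ and $a=a_0+cS/k$. Take $h=c\zeta/k$ for a fixed $\zeta>0$. Bounded convergence and $\int g=0$ give

$$\lim_{k\to\infty}\frac kc\Delta=\frac j{2\|g\|_1}\int\big(|s|-|s-\zeta\operatorname{sgn}g(s)|\big)\,|g(s)|\,ds .$$

The integral equals $\zeta\int\operatorname{sgn}(s)g(s)\,ds+o(\zeta)$, which is positive for small $\zeta$. Lemma 5 now gives $\mathcal E_2(k,k+1)\ge\Omega(1/k)-O(1/k^2)$. ∎

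## IV. Precision Limits for Common Loss Functions

We now evaluate $\Gamma_k(f)$. Its maximum over labels is the dimension-free limit for convex ensembles. Adding an affine function to $f$ changes none of $A_k$, $\Gamma_k$ and $G_k$. Asymptotic statements below concern a fixed loss as $k\to\infty$.

We will use the following consequence of (6). If $A_k(f)<\varepsilon$, there is a polynomial $s(a,h)=r(a+h,a-h)$ of degree at most $k$, odd in $h$, such that

$$f(a)-f(a-h)-\varepsilon\le s(a,h)\le f(a+h)-f(a)+\varepsilon\qquad\text{for }|a|+|h|\le1. \tag{8}$$

### A. Squared Error and Polynomial Losses

Adding a linear function makes any single loss nondegenerate. Theorems 2 and 3(a), together with $\Gamma_k\le2e_k$, then show that $\Gamma_k(f)=0$ exactly when $f$ is a polynomial of degree at most $k$. The sufficiency of two attributes for squared error is the case $k=2$.

### B. Absolute Error and Hinge Losses

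Let $f(a)=|a-y|$ with $|y|<1$. For $B>1$, the hinge losses $(1\mp Ba)_+$ are positive multiples of such a function plus an affine term. Corollary 1 and Theorems 2 and 3(b) give $\Gamma_k(f)=\Theta(1/k)$.

Small budgets can be evaluated exactly. For $f(a)=|a|$, the choice $p(a)=2a$ gives $G_2\le1/8$. Conversely, let $(u,v)$ equal $\pm(\frac12,0)$ with probability $\frac38$ each and $\pm(\frac12,1)$ with probability $\frac18$ each. This law annihilates all antisymmetric polynomials of degree at most three, and $\mathbb E|u+v|/2-\mathbb E|v|=1/8$. Therefore

$$\Gamma_2(|\cdot|)=\Gamma_3(|\cdot|)=\tfrac18 .$$

The gradient bound is exact in this example. It ceases to be exact at four attributes.

**Theorem 4 (The Gradient Bound Is Not Tight).** *For $f(a)=|a-y|$ with $|y|<1$, and every $k\ge4$, we have $\Gamma_k(f)<G_k(f)$.*

*Proof.* The infimum defining $G_k$ is attained, since a bound on its objective bounds $p$ on $[-\frac12,\frac12]$. Let $p$ be optimal, and put $F(a,b)=f(a)-f(b)-p(a)(a-b)$. We have $0<G_k\le1-y^2$, where the upper bound comes from the constant polynomial $-y$.

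We claim that every maximizer of $F$ has $b\in\{-1,y,1\}$. Suppose not, and let $\sigma=\operatorname{sgn}(b-y)$. Stationarity in $b$ gives $p(a)=\sigma$, so

$$F(a,b)=|a-y|-\sigma(a-y).$$

This is positive, so $\operatorname{sgn}(a-y)=-\sigma$. The endpoint $a=-\sigma$ would give $F=2(1+\sigma y)>1-y^2$, so $a$ is interior. Every $b'$ between $y$ and $\sigma$ also gives a maximizer $(a,b')$. Stationarity in $a$ then requires $-2\sigma-p'(a)(a-b')=0$ for all these $b'$, which is impossible.

Now suppose $\Gamma_k=G_k$, and take a calibrated law attaining $\Gamma_k$. Then $\mathbb EF(\bar\mu,b)=G_k$, so $b\in\{-1,y,1\}$ almost surely. Calibration in degree four gives

$$\mathbb E\int(1-u^2)(u-y)^2\,d\mu(u)=\mathbb E(1-b^2)(b-y)^2=0 .$$

Thus $\mu$ is almost surely supported on the same three points, where $f$ agrees with a quadratic. Calibration and Jensen's inequality give

$$\mathbb Ef(b)=\mathbb E\int f\,d\mu\ge\mathbb Ef(\bar\mu),$$

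which contradicts $\Gamma_k>0$. ∎

### C. Huber and Squared Hinge Losses

Suppose $f'$ is $M$-Lipschitz and piecewise linear, with a corner at an interior point $a_0$. Jackson's theorem gives $\Gamma_k\le2e_k=O(k^{-2})$.

For the converse, we bound $f$ by quadratics, as in the generalized ambiguity decomposition of Audhkhasi et al. [15]. Inequality (8) with $h=\sqrt{2\varepsilon/M}$ then gives

$$|s(a,h)/h-f'(a)|\le Mh/2+\varepsilon/h=\sqrt{2M\varepsilon}\qquad\text{for }|a|\le1-h .$$

Bernstein's theorem [13] says that polynomials of degree $k$ approximate $|a-a_0|$ on a fixed interval around $a_0$ with error $\Omega(1/k)$. Hence both $A_k(f)$ and $\Gamma_k(f)$ are $\Theta(k^{-2})$.

### D. Logistic and Exponential Losses

For smooth losses with positive curvature, the three gaps agree asymptotically.

**Theorem 5 (Sharp Asymptotics for Smooth Losses).** *Suppose $f\in C^\infty(I)$ is not a polynomial and $f''>0$ on $I$. Put*

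$$\delta_k=\min_{\deg p<k}\ \max_{a\in I}\frac{|p(a)-f'(a)|}{\sqrt{f''(a)}} .$$

*Then $A_k(f)$, $\Gamma_k(f)$ and $G_k(f)$ are all $(\frac12+o(1))\delta_k^2$.*

*Proof.* Write $\delta=\delta_k$. By Jackson's theorem, $\delta$ decays faster than every power of $k$.

Let $p$ attain $\delta$, and put $h=b-a$. For some $\xi$ between $a$ and $b$,

$$f(a)-f(b)-p(a)(a-b)\le\delta\sqrt{f''(a)}\,|h|-\frac{f''(\xi)h^2}2\le\frac{\delta^2f''(a)}{2f''(\xi)} .$$

The middle expression is positive only if $|h|=O(\delta)$. Thus $G_k\le(\frac12+o(1))\delta^2$.

For large $k$, take any $\varepsilon\in(A_k,\delta^2]$ and a polynomial $s$ satisfying (8). The corresponding $r$ is uniformly bounded on $I^2$. Markov's inequality $\|P'\|_\infty\le k^2\|P\|_\infty$ [13], applied in each variable, bounds all derivatives of $s$ of order at most three by $O(k^6)$.

Now put $p(a)=\partial_hs(a,0)$ and $\psi=(p-f')/\sqrt{f''}$. Since $s$ is odd in $h$, (8) implies

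$$(p(a)-f'(a))h\le f''(a)h^2/2+\varepsilon+O(k^6|h|^3).$$

We may choose $h=\pm\delta/\sqrt{f''(a)}$ whenever $a$ lies outside two end intervals of length $O(\delta)$. For those $a$,

$$|\psi(a)|\le\delta/2+\varepsilon/\delta+o(\delta)\le2\delta. \tag{9}$$

By the mean value theorem, every point of $I$ is within $O(\sqrt\delta)$ of a point where $|\psi'|=O(\sqrt\delta)$. Since $|\psi''|=O(k^6)$, we obtain $\|\psi'\|_\infty=o(1)$. The first inequality of (9) therefore extends to all of $I$.

Finally, $\deg p<k$ implies $\|\psi\|_\infty\ge\delta$. Hence $\varepsilon\ge(\frac12-o(1))\delta^2$. Let $\varepsilon$ decrease to $A_k$ and apply Corollary 1. ∎

For the logistic loss $f(a)=\ln(1+e^{-Ba})$, put $\beta=\pi/B$ and $\rho=\beta+\sqrt{1+\beta^2}$. The nearest poles of $f'$ are $\pm i\beta$. They contribute a nonzero multiple of the Chebyshev series

$$\frac a{a^2+\beta^2}=\frac2{\sqrt{1+\beta^2}}\sum_{j\ge0}(-1)^j\rho^{-(2j+1)}T_{2j+1}(a).$$

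The remainder is analytic in a larger ellipse, so its coefficients decay at a faster geometric rate. The error $e_{k-1}(f')$ is at most the sum of the absolute coefficients of index at least $k$, and at least $\pi/4$ times any one of them. Thus $\delta_k=\Theta(\rho^{-k})$, and

$$\Gamma_k(f)=\Theta(\rho^{-2k}).$$

For the exponential loss $f(a)=e^{-Ba}$, we use the classical fact that $e_{k-1}(F)=|F^{(k)}(\xi)|/(2^{k-1}k!)$ for some $\xi\in I$. Taking $F=f'$ gives

$$\Gamma_k(f)=\Theta\Big(\frac{(B/2)^{2k}}{(k!)^2}\Big).$$

For both losses, Theorem 2 places the dimension-free Euclidean limit between these rates at $B/\sqrt2$ and at $B$.

## V. Conclusion and Future Work

We determined the dimension-free precision limit of every convex Lipschitz loss for convex ensembles and $\ell_1$-bounded predictors. The same convex program supplies both an optimal learner and the distributions that limit all learners. For convex ensembles, comparisons between two experts determine its value up to a logarithm in general, and asymptotically for smooth losses with positive curvature.

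Several questions remain. Our Euclidean characterization is not exact, and we do not know whether the logarithm in Corollary 1 is necessary. When $d$ is close to $k$, we obtained tight rates only in the Euclidean ball and only for losses with a corner. We also do not know how far the sample size $d^k\ln d$ in Theorem 1 can be reduced.
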